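# Simplex faces and faces with few vertices on the multiple choice polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random utility model of Block and Marschak (1960), a distribution on the rankings of $n$ alternatives predicts a point of the Multiple Choice Polytope (MCP), whose dimension is $d=(n-2)2^{n-1}+1$. Doignon and Saito (2022) describe the edges of the MCP. Building on Turansick (2022), they show that a distribution is identified exactly when its support is a clique in the graph of the MCP. We prove that, as $n\to\infty$, the largest clique has size $d/2-\Theta(2^n)$. We also measure the failure of identification beyond this limit. For a fixed integer $k\ge1$ and a fixed $\gamma$ with $(k-1)/k<\gamma<k/(k+1)$, the least number of vertices on a face of dimension at least $\gamma d$ is asymptotic to $(k\gamma-k+1)(n/2)^k2^n$. The same thresholds appear for the flow polytope which Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) attach to interval orders. In contrast, their flow polytope for weak orders has simplex faces of asymptotically full dimension.

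## 1 Introduction

Block and Marschak (1960) explain the probabilities of choice from all subsets of a set of $n$ alternatives by a latent distribution on rankings. Falmagne (1978) characterizes the predictions of this Multiple Choice Model (MCM) by the nonnegativity of the Block–Marschak polynomials. Fiorini (2004) recognizes these polynomials as the coordinates of a flow. The set of predictions, the MCP, is thus the flow polytope of an acyclic network.

For $n\ge4$, distinct distributions may produce the same prediction (see Fishburn, 1998). A distribution is *identified* when no other distribution on the rankings produces its prediction. Turansick (2022) characterizes the identified distributions by a condition on pairs of rankings. Doignon and Saito (2022) determine the adjacency of vertices on any such flow polytope, and show that Turansick's condition asks the support to consist of pairwise adjacent vertices. These characterizations are exact, but they do not tell how rich an identified distribution can be.

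In economics, the closest result is due to Chambers and Turansick (2025). They fix the admissible rankings in advance, and require uniqueness only among distributions on these rankings. The maximum number of rankings is then $d+1$, where $d=(n-2)2^{n-1}+1$ is the dimension of the MCP. In combinatorial optimization, Maksimenko (2004) studies cliques for the shortest path problem on a complete directed graph. We know of no earlier result that excludes identified supports of size $(1-o(1))d$, or that exhibits ones of size proportional to $d$.

We show that the maximum size of an identified support is
$$\frac d2-\Theta(2^n)$$
as $n\to\infty$ (Theorem 6.4). In particular, for $n$ large enough, no face of dimension $d/2$ or more is a simplex.

One half is the first of infinitely many thresholds. For every fixed $\gamma$ in $(0,1)$, we find the order of magnitude of the least number of vertices on a face of dimension at least $\gamma d$. Unless $\gamma$ has the form $k/(k+1)$, we also find the leading constant (Theorem 5.1). The first cases are as follows.

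| Range of $\gamma$ | Least number of vertices, asymptotically |
|---|---|
| $0<\gamma<1/2$ | $\gamma\,(n/2)\,2^n$ |
| $1/2<\gamma<2/3$ | $(2\gamma-1)\,(n/2)^2\,2^n$ |
| $2/3<\gamma<3/4$ | $(3\gamma-2)\,(n/2)^3\,2^n$ |

For example, suppose that 60% of the Block–Marschak polynomials of a prediction are positive. Then the distributions that explain it form a polytope of dimension at least $(1/20-o(1))\,n^22^n$, and the constant $1/20$ cannot be improved (Corollary 7.2).

The proofs borrow several ideas. Our constructions use asymmetric covering codes of the density obtained by Cooper, Ellis and Kahng (2002). Connecting a covering code through spare coordinates is familiar from work on spanning trees of the hypercube (Duckworth, Dunne, Gibbons and Zito, 2001). The periodic deletion of levels is a standard way of avoiding long directed paths (see Gerbner, Methuku, Nagy, Patkós and Vizer, 2021). The bound below $d/2$ relies on results of Friedgut (1998) and Simon (1983) on Boolean functions.

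## 2 Basic Definitions and Known Results

### 2.1 Flow polytopes

A *network* $D=(N,A,s,t)$ is a finite acyclic directed graph with a source $s$ and a distinct sink $t$. Paths are directed, have at least one arc, and are treated as sets of arcs. A *$k$-path* has $k$ arcs. The *flow polytope* $\mathcal F(D)$ is the convex hull of the characteristic vectors of the $s$–$t$ paths. We identify its vertices with these paths.

For $B\subseteq A$, let $\mathcal F_B$ be the face on which all coordinates outside $B$ vanish. Its vertices are the $s$–$t$ paths included in $B$, and every face has this form. For a nonempty face $F$, let $v(F)$ be its number of vertices. Let $A_F$ and $N_F$ be the sets of arcs and nodes that these vertices use. Thus $F=\mathcal F_{A_F}$.

**Theorem 2.1** (Doignon and Saito, 2022, Propositions 4.2 and 5.1).

(i) *Two distinct $s$–$t$ paths are nonadjacent on $\mathcal F(D)$ if and only if they differ both before and after some common internal node.*

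(ii) *Every nonempty face $F$ satisfies $\dim F=|A_F|-|N_F|+1$.*

We write $\omega(D)$ for the maximum number of pairwise adjacent vertices of $\mathcal F(D)$.

### 2.2 The multiple choice polytope

Let $\mathcal C$ be a set of $n$ alternatives. For $i\in S\subseteq\mathcal C$, a distribution on the rankings of $\mathcal C$ gives the probability $p(i,S)$ that $i$ is the best alternative in $S$. We call the distribution a *representation* of the point $p$. The points having a representation form the MCP, whose vertices correspond to the $n!$ rankings. The *Block–Marschak polynomials* are
$$q(i,T)=\sum_{T\subseteq S\subseteq\mathcal C}(-1)^{|S\setminus T|}\,p(i,S),\qquad i\in T\subseteq \mathcal C.$$

The network $D_{\rm LO}^{\mathcal C}$ has the subsets of $\mathcal C$ as nodes and the pairs $(T\setminus\{i\},T)$ as arcs. Its source is $\varnothing$ and its sink is $\mathcal C$. Assigning $q(i,T)$ to the arc $(T\setminus\{i\},T)$ defines an affine isomorphism from the MCP onto $\mathcal F(D_{\rm LO}^{\mathcal C})$ (Fiorini, 2004). We identify the two polytopes.

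**Lemma 2.2.** *Let $F$ be the smallest face of the MCP containing $p$. The representations of $p$ form a polytope of dimension $v(F)-1-\dim F$. In particular, a distribution is identified if and only if its support is the vertex set of a simplex face.*

*Proof.* Every representation of $p$ is supported on the vertices of $F$. Because $p$ lies in the relative interior of $F$, some representation is positive on all of them. The required dimension is therefore that of the space of affine dependencies among these vertices. It vanishes exactly when $F$ is a simplex, and the unique representation then uses all the vertices of $F$. ∎

### 2.3 Grid networks

Fix an integer $r\ge1$. The *grid network* $G_r^n$ has node set $\{0,\dots,r\}^n$, and each arc increases one coordinate by $1$. The source is $(0,\dots,0)$ and the sink is $(r,\dots,r)$. The *level* of a node is the sum of its coordinates. Note that $G_1^n=D_{\rm LO}^{\mathcal C}$. Set
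$$\nu=(r+1)^n,\qquad \Delta=\frac{rn}{r+1},\qquad d=(\Delta-1)\nu+1 .$$
The network has $\nu$ nodes and $\Delta\nu$ arcs, so its flow polytope has dimension $d$.

A node is *typical* when its in-degree and its out-degree both lie within $n^{2/3}$ of $\Delta$. For a uniformly random node, each degree is binomial with mean $\Delta$. By Hoeffding's inequality, at most $4\exp(-2n^{1/3})\,\nu$ nodes are atypical. Hence any quantity bounded by a fixed power of $n$ sums to $o(\nu)$ over the atypical nodes. All asymptotic notation refers to $n\to\infty$.

## 3 The Simplex Faces of a Flow Polytope

In this section $D$ is any network with at least one $s$–$t$ path.

**Definition 3.1.** A *rooted pair* $(U,W)$ consists of disjoint sets of nodes, with $s\in U$ and $t\in W$, such that:

- each node of $U\setminus\{s\}$ is the head of an arc with tail in $U$;
- each node of $W\setminus\{t\}$ is the tail of an arc with head in $W$.

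We select one such arc for each of these nodes, and call the selected arcs *tree arcs*. For disjoint node sets $X$ and $Y$, let $e(X,Y)$ be the number of arcs from $X$ to $Y$.

By acyclicity, the tree arcs lead in a unique way from $s$ to any node of $U$, and from any node of $W$ to $t$.

For the MCP, the equivalence of (A) and (B) below is the result of Turansick (2022), in the geometric reading of Doignon and Saito (2022).

**Proposition 3.2.** *For a nonempty set $\mathcal P$ of $s$–$t$ paths, the following conditions are equivalent:*

(A) *the members of $\mathcal P$ are pairwise adjacent;*

(B) *$\mathcal P$ is the vertex set of a simplex face;*

(C) *for some rooted pair $(U,W)$ and some selection of tree arcs, each member of $\mathcal P$ consists of tree arcs and one arc from $U$ to $W$.*

*Consequently, $\omega(D)$ is the maximum of $e(U,W)$ over all rooted pairs.*

*Proof.* (C) ⇒ (B). Let $B$ consist of the tree arcs and of the arcs from $U$ to $W$ used by $\mathcal P$. Each $s$–$t$ path in $B$ has exactly one arc from $U$ to $W$, and this arc determines the path. So $\mathcal F_B$ has vertex set $\mathcal P$. Each vertex uses an arc that no other vertex uses, hence the vertices are affinely independent.

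(B) ⇒ (A) is clear.

(A) ⇒ (C). We work in the directed graph formed by the union of the members of $\mathcal P$. Call a node *merging* if its in-degree there is at least $2$, and *splitting* if its out-degree is at least $2$. We regard each node as reachable from itself.

Suppose that a splitting node $w$ is reachable from a merging node $u$. Choose $u$, $w$ and a route between them so that the route is as short as possible. On this route, only $u$ is merging and only $w$ is splitting. Hence the members of $\mathcal P$ through $u$ are exactly those through $w$. Together they enter $u$ by at least two arcs and leave $w$ by at least two arcs, so two of them differ in both respects. By Theorem 2.1(i), this contradicts (A).

Now let $W$ consist of $t$ and all nodes reachable from a merging node, and let $U$ consist of the other nodes of the union. Each node of $U\setminus\{s\}$ has exactly one entering arc, whose tail is in $U$. Each node of $W\setminus\{t\}$ has exactly one leaving arc, whose head is in $W$. Take these as tree arcs. All other arcs of the union go from $U$ to $W$, which gives (C).

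For the last assertion, (C) implies $|\mathcal P|\le e(U,W)$, and using all arcs from $U$ to $W$ attains this bound. ∎

**Example 3.3.** In $D_{\rm LO}^{\mathcal C}$, let $U$ consist of the sets of size at most $\lfloor n/2\rfloor$, and let $W$ consist of all other sets. Then $e(U,W)=\lceil n/2\rceil\binom n{\lfloor n/2\rfloor}$. For $n=3$ we obtain the whole MCP, a simplex with six vertices. For large $n$ we obtain only $\Theta(d/\sqrt n)$ vertices. To do better, $U$ and $W$ must overlap in many levels.

## 4 From Faces to Sets of Arcs, and Back

For $B\subseteq A$, let $\pi(B)$ be the number of paths included in $B$, with arbitrary initial and terminal nodes. We show that, in a grid network, minimizing $v(F)$ for a given dimension amounts to minimizing $\pi(B)$ for a given size. The dimension and the size need only be shifted by $O(\nu)$.

One direction holds in any network. It doubles the choice of arcs in Doignon and Saito's proof of Theorem 2.1(ii).

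**Lemma 4.1.** *For each nonempty face $F$ of a flow polytope $\mathcal F(D)$, there is a set $B$ of arcs with $|B|\ge\dim F-|N|$ and $\pi(B)\le v(F)$.*

*Proof.* Within $A_F$, mark one arc entering each node of $N_F\setminus\{s\}$, and one arc leaving each node of $N_F\setminus\{t\}$. Let $B$ consist of the unmarked arcs of $A_F$. By Theorem 2.1(ii),
$$|B|\ge |A_F|-2(|N_F|-1)\ge\dim F-|N|.$$
Any path $P\subseteq B$ extends along marked arcs, backward to $s$ and forward to $t$. The extension is a vertex of $F$ whose intersection with $B$ is $P$. So distinct paths give distinct vertices. ∎

For the other direction, we join almost all nodes of the grid to the source and to the sink through two small sets. For $r=1$, the order of magnitude in the next lemma is due to Cooper, Ellis and Kahng (2002).

**Lemma 4.2.** *For each $m\ge1$, there is a set $K$ containing at most a proportion $20/m$ of the nodes of $G_r^m$ such that every node outside $K$ has an in-neighbor in $K$.*

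*Proof.* For $m\le20$, take all nodes. Otherwise, define $h$ by $2^{h+1}\le m<2^{h+2}$, and take disjoint sets of coordinates $X_1,\dots,X_h$ with $|X_j|=2\cdot2^{h-j}$. Give each $i\in X_j$ a label $\lambda_i$ modulo $2^{h-j}$, using every residue twice. For residues $c_j$ to be chosen, and for each node $x$, set
$$\phi_j(x)=c_j+\sum_{i\in X_j}\lambda_ix_i\pmod{2^{h-j}} .$$
Say that $X_j$ *fails* at $x$ when both coordinates in $X_j$ with label $\phi_j(x)$ vanish at $x$. Put $x$ in $K$ in either of two cases:

- all of $X_1,\dots,X_h$ fail at $x$;
- for some $j$, the sets $X_1,\dots,X_{j-1}$ fail at $x$ and $\phi_j(x)=0$.

Let $x\notin K$, and let $X_j$ be the first set that does not fail at $x$. Some $i\in X_j$ has $\lambda_i=\phi_j(x)$ and $x_i>0$. Decreasing $x_i$ by $1$ makes $\phi_j$ vanish and does not affect the earlier sets. So $x$ has an in-neighbor in $K$.

Now draw $x,c_1,\dots,c_h$ independently and uniformly. Events concerning different sets $X_j$ are independent. Moreover, $\phi_j(x)$ is uniform and independent of $x$, so $X_j$ fails with probability $(r+1)^{-2}\le1/4$. The probability that $x\in K$ is thus at most
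$$4^{-h}+\sum_{j=1}^h4^{-(j-1)}\,2^{j-h}\le5\cdot2^{-h}<\frac{20}m .$$
Some choice of $c_1,\dots,c_h$ therefore gives a set of the required size. ∎

**Lemma 4.3.** *For $n\ge3$, the network $G_r^n$ has a rooted pair $(U,W)$ and a set $M$ of nodes outside $U\cup W$ such that:*

(i) *each node of $M$ has an in-neighbor in $U$ and an out-neighbor in $W$;*

(ii) *at most $420\,\nu$ arcs have an end outside $M$.*

*Proof.* Let $m=\lfloor n/3\rfloor$, so that $m\ge n/5$. Write each node as $(x,y,z)$, with parts of lengths $m$, $m$ and $n-2m$. Take $K$ from Lemma 4.2, and let $K^*=\{(r,\dots,r)-x: x\in K\}$. Every node of $G_r^m$ outside $K^*$ has an out-neighbor in $K^*$.

Put in $U$ all nodes with $z=(0,\dots,0)$, and in $W$ all nodes with $z=(r,\dots,r)$. For any other $z$, put $(x,y,z)$

- in $U$ if $x\in K$ and $y\notin K^*$;
- in $W$ if $x\notin K$ and $y\in K^*$;
- in $M$ if $x\notin K$ and $y\notin K^*$.

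A node of $U$ stays in $U$ when we decrease a positive coordinate of $z$ or, if $z$ vanishes, any positive coordinate. The symmetric statement holds for $W$, so $(U,W)$ is a rooted pair. From a node of $M$, we reach $U$ by moving $x$ down into $K$, and we reach $W$ by moving $y$ up into $K^*$. This proves (i).

At most $(40/m+2\cdot2^{-m})\,\nu\le42\nu/m$ nodes lie outside $M$, and each is an end of at most $2n$ arcs. This proves (ii). ∎

**Proposition 4.4.** *Let $n\ge3$, and let $B$ be a set of more than $420\,\nu$ arcs of $G_r^n$. Then some nonempty face $F$ of $\mathcal F(G_r^n)$ satisfies*
$$\dim F\ge|B|-421\,\nu\qquad\text{and}\qquad v(F)\le\pi(B).$$
*If $B$ includes no $2$-path, we may take $F$ to be a simplex.*

*Proof.* Take $U$, $W$ and $M$ from Lemma 4.3. Let $B'$ consist of the arcs of $B$ with both ends in $M$, so that $|B'|\ge|B|-420\,\nu>0$. Form $B''$ by adding to $B'$:

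- the tree arcs of $(U,W)$;
- one arc from $U$ to each node that is a tail in $B'$ but not a head in $B'$;
- one arc to $W$ from each node that is a head in $B'$ but not a tail in $B'$.

An $s$–$t$ path in $B''$ runs along tree arcs in $U$, then along a maximal path of $B'$, and finally along tree arcs in $W$. Conversely, each maximal path of $B'$ extends to exactly one such path. So $F=\mathcal F_{B''}$ has at most $\pi(B)$ vertices.

Every arc of $B'$ lies on a maximal path of $B'$, hence $B'\subseteq A_F$. Theorem 2.1(ii) gives $\dim F\ge|B'|-\nu$.

If $B$ includes no $2$-path, the maximal paths of $B'$ are single arcs. Each vertex of $F$ then uses an arc that no other vertex uses, so $F$ is a simplex. ∎

## 5 The Least Number of Vertices of a Face

Let $v_n(\gamma)$ be the least number of vertices on a face of $\mathcal F(G_r^n)$ of dimension at least $\gamma d$. For the MCP, the next statement applies with $\Delta=n/2$ and $\nu=2^n$.

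**Theorem 5.1.** *Fix $r\ge1$ and $0<\gamma<1$. Let $k$ be the positive integer with $\frac{k-1}k<\gamma\le\frac k{k+1}$. Then $v_n(\gamma)=\Theta(n^k\nu)$. If $\gamma<\frac k{k+1}$, then more precisely*
$$v_n(\gamma)=\big(k\gamma-k+1+o(1)\big)\,\Delta^k\,\nu .$$

*Proof.* Along an arc, the in-degree and the out-degree each change by at most $1$. Hence, uniformly, a typical node starts $(1+o(1))\Delta^k$ paths with $k$ arcs. Likewise, an arc with a typical tail lies on at most $(k+o(1))\Delta^{k-1}$ such paths. Only $o(\nu)$ of the $k$-paths meet an atypical node.

(Lower bound.) Let $\dim F\ge\gamma d$, and take $B$ from Lemma 4.1. At most $(1-\gamma+o(1))\Delta\nu$ arcs lie outside $B$. From the $(1+o(1))\Delta^k\nu$ paths with $k$ arcs, discard those that use such an arc. We obtain
$$v(F)\ge\pi(B)\ge\big(1-k(1-\gamma)-o(1)\big)\Delta^k\nu .$$
The constant $1-k(1-\gamma)=k\gamma-k+1$ is positive by the choice of $k$.

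For the upper bounds we use the following sets of arcs. Given a set $R$ of nodes and an integer $m\ge1$, classify the arcs inside $R$ by the level of their tail modulo $m$. Remove a smallest class, and call the remainder $B(R,m)$. It contains at least a proportion $(m-1)/m$ of the arcs inside $R$, and it includes no $m$-path.

(Upper bound for $\gamma<k/(k+1)$.) The number $\theta_0=(k+1)(k\gamma-k+1)$ lies in $(0,1)$. Fix $j$ and a multiple $\theta$ of $(r+1)^{-j}$ with $\theta_0<\theta<1$. Let $R$ be a set of $\theta\nu$ nodes, membership in which depends only on the first $j$ coordinates. There are $(\theta+o(1))\Delta\nu$ arcs inside $R$, and $(1-\theta+o(1))\Delta\nu$ arcs inside $N\setminus R$. Therefore
$$B=B(R,k+1)\cup B(N\setminus R,k)$$
satisfies
$$|B|\ge\Big(\frac{k-1}k+\frac\theta{k(k+1)}-o(1)\Big)\Delta\nu=\Big(\gamma+\frac{\theta-\theta_0}{k(k+1)}-o(1)\Big)\Delta\nu .$$
For large $n$, Proposition 4.4 gives $v_n(\gamma)\le\pi(B)$.

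The set $B$ includes no $(k+1)$-path, and only $O(n^{k-1}\nu)$ paths with fewer than $k$ arcs. Its $k$-paths start in $R$, at levels in a single residue class modulo $k+1$. The sum of the last $n-j$ coordinates of a random node is asymptotically uniform modulo $k+1$, because $|1+\zeta+\dots+\zeta^r|<r+1$ for every root of unity $\zeta\ne1$. So there are $(\theta/(k+1)+o(1))\nu$ possible starting nodes, and
$$\pi(B)\le\Big(\frac\theta{k+1}+o(1)\Big)\Delta^k\nu .$$
Since $\theta$ can be taken arbitrarily close to $\theta_0$, the asymptotic formula follows.

(Upper bound for $\gamma=k/(k+1)$.) Let $\kappa=3\cdot422\,(k+1)(k+2)$. For large $n$, let $R$ consist of the nodes whose first $j$ coordinates vanish, where $j=O(\log n)$ is chosen so that
$$\kappa\nu/n\le|R|<(r+1)\kappa\nu/n .$$
There are $j|R|=o(\nu)$ arcs between $R$ and its complement. Inside $R$ there are $\frac r{r+1}(n-j)|R|\ge\kappa\nu/3$ arcs. Hence $B=B(R,k+2)\cup B(N\setminus R,k+1)$ satisfies, for large $n$,
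$$|B|\ge\gamma\big(\Delta\nu-o(\nu)\big)+\frac{\kappa\nu}{3(k+1)(k+2)}\ge\gamma d+421\,\nu .$$
By Proposition 4.4,
$$v_n(\gamma)\le\pi(B)=O(n^{k+1}|R|+n^k\nu)=O(n^k\nu).\qquad ∎$$

On the MCP, a face of any fixed relative dimension below $1$ may thus have only $2^nn^{O(1)}$ of the $n!$ vertices. The next statement shows where powers of $n!$ become unavoidable. Here $H$ is the binary entropy function.

**Proposition 5.2.** *Fix $0<\alpha<1/2$. The least number of vertices on a face of the MCP of codimension at most $2^{H(\alpha)n}$ is $(n!)^{1-2\alpha+o(1)}$.*

*Proof.* By Theorem 2.1(ii), the codimension of a nonempty face $F$ is $|A\setminus A_F|-|N\setminus N_F|$. Each node outside $N_F$ is an end of $n$ arcs outside $A_F$. So, for $n\ge4$, the codimension lies between $|A\setminus A_F|/2$ and $|A\setminus A_F|$.

Fix $\alpha'$ in $(0,1/2)$, and let $a=\lfloor\alpha'n\rfloor$. The number of paths from level $a$ to level $n-a$ is $n!/(a!)^2=(n!)^{1-2\alpha'+o(1)}$.

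Suppose $\alpha'<\alpha$. Keep all arcs between these two levels. Also keep one arc entering each node of levels $1,\dots,a$, and one arc leaving each node of levels $n-a,\dots,n-1$. The resulting face has $n!/(a!)^2$ vertices, and its codimension is at most $2n\,2^{H(\alpha')n}=o(2^{H(\alpha)n})$.

Suppose $\alpha'>\alpha$, and let $F$ have codimension at most $2^{H(\alpha)n}$. Then $|A\setminus A_F|=o\big(\binom na\big)$. By symmetry, each arc lies on at most a proportion $1/\binom na$ of the paths from level $a$ to level $n-a$. So almost all these paths are included in $A_F$, and they extend to distinct vertices of $F$.

Letting $\alpha'$ tend to $\alpha$ from both sides completes the proof. ∎

## 6 The Largest Simplex Faces of the Multiple Choice Polytope

By Theorem 5.1, a simplex face has dimension at most $(1/2+o(1))d$. We now find the order of the second term for the MCP. In this section $r=1$, so $\nu=2^n$ and $d=n\nu/2-\nu+1$.

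Consider a rooted pair $(U,W)$ with its tree arcs, and set $V=N\setminus U$. Call an arc *inner* when its two ends are both in $U$ or both in $V$. All tree arcs are inner. Let $y$ be the number of inner arcs that are not tree arcs. The main step is to show that $y$ is at least a constant multiple of $\nu$.

The *sensitivity* of a Boolean function at a node of the cube is the number of neighbors at which the function takes the other value. Define
$$g(S)=\mathbf 1_U(S)+|S|\pmod2 .$$
The function $g$ changes value exactly along the inner arcs. So its sensitivity $\sigma(S)$ is the number of inner arcs at $S$. We write $x_+$ for $\max\{x,0\}$.

**Lemma 6.1.** *Uniformly over all rooted pairs,*
$$\sum_S(\sigma(S)-2)_+\le13y+o(\nu).$$

*Proof.* Assign each arc inside $U$ to its head, and each arc inside $V$ to its tail. Let $a(S)$ be the number of arcs assigned to $S$. At most one of them is a tree arc, so
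$$\sum_S(a(S)-1)_+\le y.\tag{1}$$
Call an inner arc *single* when no other arc is assigned to the same node. By (1), at most $2y$ inner arcs are not single. Let $b(S)$ be the number of single arcs at $S$ that are assigned to their other end. Then
$$\sum_S(\sigma(S)-2)_+\le4y+\sum_S(b(S)-1)_+.\tag{2}$$

We claim that every arc $(S,T)$ from $V$ to $U$ satisfies
$$b(T)\le a(S)\qquad\text{and}\qquad b(S)\le a(T).\tag{3}$$
An arc counted by $b(T)$ has the form $(T,T\cup\{j\})$, where $T$ is the only in-neighbor of $T\cup\{j\}$ in $U$. Then $S\cup\{j\}\in V$, so the arc $(S,S\cup\{j\})$ is assigned to $S$. Similarly, an arc counted by $b(S)$ has the form $(S\setminus\{j\},S)$, where $S$ is the only out-neighbor of $S\setminus\{j\}$ in $V$. Then $T\setminus\{j\}\in U$, so the arc $(T\setminus\{j\},T)$ is assigned to $T$. This proves (3).

We now split the last sum in (2) into three parts.

First take the nodes that are ends of at least $n/4$ arcs from $V$ to $U$. Apply $x\mapsto(x-1)_+$ to both inequalities in (3), and sum over all such arcs. Every node is an end of $n$ arcs, so by (1) the right-hand sides sum to at most $ny$. These nodes therefore contribute at most $4y$.

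Next, for large $n$, any other typical node has $a(S)>n/4-n^{2/3}\ge n/5+1$. Thus $b(S)\le n\le5(a(S)-1)$, and these nodes contribute at most $5y$.

Finally, the atypical nodes contribute $o(\nu)$. ∎

**Theorem 6.2** (Friedgut, 1998). *For all $I>0$ and $\eta>0$, there is a number $m$ with the following property. Any Boolean function on a cube $\{0,1\}^n$ with average sensitivity at most $I$ agrees, outside a proportion at most $\eta$ of the cube, with a Boolean function that depends on at most $m$ coordinates.*

**Lemma 6.3.** *There is a constant $\varepsilon>0$ such that, for all sufficiently large $n$, every rooted pair satisfies $y\ge\varepsilon\nu$.*

*Proof.* Otherwise there are rooted pairs, for a sequence of values of $n$ tending to infinity, with $y=o(\nu)$. By Lemma 6.1,
$$\sum_S(\sigma(S)-2)_+=o(\nu).\tag{4}$$
In particular, $g$ eventually has average sensitivity at most $3$. Apply Theorem 6.2 with $I=3$ and $\eta=2^{-13}$. We get a function $g_1$ that differs from $g$ at no more than $\eta\nu$ nodes, and depends only on a set $J$ of at most $m$ coordinates.

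Partition the cube into subcubes by fixing the coordinates outside $J$. By (4), and because $m$ is a constant, only a proportion $o(1)$ of the subcubes contain a node with $\sigma(S)\ge3$. By Markov's inequality, in at least half of the subcubes, $g$ and $g_1$ differ at no more than a proportion $2\eta$ of the nodes. Choose one of the latter subcubes on which $\sigma\le2$ throughout. View the restriction of $g$ to it as a function $g_0$ on the whole cube, depending only on $J$. Then $g_0$ has sensitivity at most $2$ everywhere. It differs from $g$ on a set $E$ with $|E|\le3\eta\nu$.

An argument of Simon (1983) shows that $g_0$ depends on at most eight coordinates. Suppose that it depends on coordinate $i$. The arcs in direction $i$ along which $g_0$ changes form a nonempty subset of an $(n-1)$-cube. If translating such an arc in direction $j$ leaves this subset, then $g_0$ is sensitive to $j$ at one end of the arc. This can happen for at most two directions $j\ne i$. So the subset induces a subgraph of minimum degree at least $n-3$. A nonempty subgraph of a cube with minimum degree $\delta$ has at least $2^\delta$ nodes, as follows by induction after splitting along a nonconstant coordinate. Thus $g_0$ changes along at least $2^{n-3}$ arcs in direction $i$. It changes along at most $2^n$ arcs in total, so it depends on a set $J_0$ of at most eight coordinates.

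The function $g_0$ is constant on the sets $S$ disjoint from $J_0$. For half of these sets, $g_0(S)+|S|$ is odd, and such a set belongs to $U$ unless it belongs to $E$. Hence at least $2^{-9}\nu-|E|-1$ nonempty sets in $U$ are disjoint from $J_0$.

Each of them is the head of a tree arc whose direction lies outside $J_0$. Along this arc $g$ changes while $g_0$ does not, so the arc has an end in $E$. By (4),
$$2^{-9}\nu-|E|-1\le\sum_{S\in E}\sigma(S)\le2|E|+o(\nu).$$
It follows that $2^{-9}\le9\eta=9\cdot2^{-13}$, a contradiction. ∎

**Theorem 6.4.** *There are positive constants $c$ and $C$ such that, for all sufficiently large $n$,*
$$\frac d2-C\,2^n\;\le\;\omega(D_{\rm LO}^{\mathcal C})\;\le\;\frac d2-c\,2^n .$$

*Proof.* (Lower bound.) Divide the arcs into two classes according to the parity of the level of their tail. One class has at least $n\nu/4\ge d/2$ arcs, and it includes no $2$-path. Proposition 4.4 gives a simplex face of dimension at least $d/2-421\,\nu$.

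(Upper bound.) By Proposition 3.2, it suffices to bound $e(U,W)$ for a rooted pair. Let $Z=V\setminus W$. There are $\nu-|Z|-2$ tree arcs, so the number of inner arcs is
$$\mu=\nu-|Z|-2+y.$$
Let $\ell(S)=n-2|S|$, which is the out-degree of $S$ minus its in-degree. Set $\beta=\sum_{S\in U}\ell(S)$. Then
$$e(U,V)+e(V,U)=\frac{n\nu}2-\mu,\qquad e(U,V)-e(V,U)=\beta .$$
Adding the two equations, and using $e(U,W)=e(U,V)-e(U,Z)$, we get
$$2\,e(U,W)=d+1+|Z|+\beta-y-2\,e(U,Z).\tag{5}$$
Put $x=y+e(U,Z)$. By Lemma 6.3, $x\ge\varepsilon\nu$. We show that both $|Z|$ and $\beta$ are $o(x)$.

An arc with head in $Z$ either comes from $U$, or is an inner arc that is not a tree arc. So at most $x$ arcs have their head in $Z$. For large $n$, typical nodes have in-degree at least $n/3$. Hence $|Z|\le3x/n+o(\nu)=o(x)$.

Next, let $\tau$ equal $1$ on $U$ and $-1$ on $V$. Since $\sum_S\ell(S)=0$, we have $\sum_S\tau(S)\ell(S)=2\beta$. The values of $\ell$ at the $n$ neighbors of $S$ sum to $(n-2)\ell(S)$. Therefore
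$$\sum_{(S,T)\in A}\big(\tau(S)+\tau(T)\big)\big(\ell(S)+\ell(T)\big)=(2n-2)\sum_S\tau(S)\ell(S)=4(n-1)\beta .$$
Only inner arcs contribute to the left-hand side. An arc with two typical ends contributes at most $8n^{2/3}$ in absolute value, and all other arcs together contribute $o(\nu)$. As $\mu\le\nu+y=O(x)$, we conclude that
$$|\beta|\le O(n^{-1/3}\mu)+o(\nu)=o(x).$$

Equation (5) now gives $2\,e(U,W)\le d-(1-o(1))\,x\le d-\varepsilon\nu/2$ for large $n$. We may take $c=\varepsilon/4$. ∎

**Remark 6.5.** The upper bound needs some restriction on $n$, because the MCP is itself a simplex for $n\le3$. We have not optimized the constants, and the value of $c$ obtained through Theorem 6.2 is extremely small. We do not know whether $(d/2-\omega(D_{\rm LO}^{\mathcal C}))/2^n$ converges.

## 7 Consequences for Identification in the MCM

We keep the notation $d=(n-2)2^{n-1}+1$.

**Corollary 7.1.** *The largest support of an identified distribution has $d/2-\Theta(2^n)$ rankings. The number of distinct supports of identified distributions is $2^{(1/2+o(1))d}$.*

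*Proof.* The first assertion combines Lemma 2.2, Proposition 3.2 and Theorem 6.4.

For the second, write $\omega=\omega(D_{\rm LO}^{\mathcal C})$. A largest simplex face yields $2^\omega-1$ supports. Conversely, a rooted pair with its tree arcs is specified by choosing, at each node, one of its $n$ arcs or none. By Proposition 3.2, each such choice yields at most $2^\omega$ supports, and all supports arise in this way. Finally, $(n+1)^{2^n}=2^{o(d)}$. ∎

Consider the predictions $p$ at which at least a proportion $\gamma$ of the $n2^{n-1}$ Block–Marschak polynomials are positive. Let $\delta_n(\gamma)$ be the least dimension of the polytope of representations of such a prediction.

**Corollary 7.2.** *Fix $\gamma$ in $(0,1)$.*

(i) *If $\gamma<1/2$, then $\delta_n(\gamma)=0$ for all sufficiently large $n$.*

(ii) *If $\frac{k-1}k<\gamma<\frac k{k+1}$ for an integer $k\ge2$, then*
$$\delta_n(\gamma)=\big(k\gamma-k+1+o(1)\big)\,(n/2)^k\,2^n .$$

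*Proof.* Let $F$ be the smallest face containing $p$. Every nonempty face arises in this way. The polynomials that are positive at $p$ correspond to the arcs of $A_F$, and $|A_F|-2^n<\dim F\le|A_F|$.

Fix $\gamma'<\gamma<\gamma''$. For large $n$, the condition on $p$ implies $\dim F\ge\gamma'd$, and it is implied by $\dim F\ge\gamma''d$. Assertion (i) follows from Theorem 6.4 with $\gamma''<1/2$.

By Lemma 2.2, the dimension of the polytope of representations differs from $v(F)$ by $O(n2^n)$, which is negligible when $k\ge2$. Assertion (ii) follows by applying Theorem 5.1 to $\gamma'$ and $\gamma''$, and letting both tend to $\gamma$. ∎

## 8 Consequences for Two Other Flow Polytopes

Davis-Stober et al. (2018) build further networks for interval orders, weak orders and semiorders, and Doignon and Saito (2022) study adjacencies on their flow polytopes. We treat the first two networks, and leave the third one open.

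### 8.1 The network for interval orders

The nodes of $D_{\rm IO}^{\mathcal C}$ are the pairs $(X,Y)$ with $Y\subseteq X\subseteq\mathcal C$. An arc adds one alternative either to $X$ or to $Y$.

**Proposition 8.1.** *Theorem 5.1 holds for $\mathcal F(D_{\rm IO}^{\mathcal C})$ with $\Delta=2n/3$ and $\nu=3^n$. Moreover,*
$$\omega(D_{\rm IO}^{\mathcal C})=\big(\tfrac12+o(1)\big)\dim\mathcal F(D_{\rm IO}^{\mathcal C}).$$

*Proof.* The mapping $(X,Y)\mapsto\mathbf 1_X+\mathbf 1_Y$ is an isomorphism onto $G_2^n$. The lower bound on $\omega$ follows from Proposition 4.4, applied to a larger parity class of arcs as in Theorem 6.4. For the upper bound, fix $\gamma>1/2$. By Theorem 5.1, a face of dimension at least $\gamma d$ has $\Omega(n^23^n)$ vertices. For large $n$ this exceeds $d+1$, so the face is not a simplex. We conclude by Proposition 3.2. ∎

### 8.2 The network for weak orders

The nodes of $D_{\rm WO}^{\mathcal C}$ are the subsets of $\mathcal C$, and its arcs are all pairs $(S,T)$ with $S\subsetneq T$. Its flow polytope has dimension $3^n-2^{n+1}+1$. Here the limit of one half disappears.

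**Proposition 8.2.** *We have $\omega(D_{\rm WO}^{\mathcal C})=(1-o(1))\dim\mathcal F(D_{\rm WO}^{\mathcal C})$.*

*Proof.* The sets of size less than $n/2$, together with the remaining sets, form a rooted pair $(U,W)$. Draw uniformly one of the $3^n$ pairs $S\subseteq T$. The sizes $|S|$ and $|T|$ are binomial with means $n/3$ and $2n/3$. Hence $|S|<n/2\le|T|$ with probability tending to $1$, and $e(U,W)=(1-o(1))3^n$. By Proposition 3.2, $\omega(D_{\rm WO}^{\mathcal C})$ is at least this number and at most the dimension plus one. ∎

## References

Block, H. D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 97–132. Stanford University Press.

Chambers, C. P. and Turansick, C. (2025). The limits of identification in discrete choice. *Games and Economic Behavior*, 150.

Cooper, J. N., Ellis, R. B. and Kahng, A. B. (2002). Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A*, 100, 232–249.

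Davis-Stober, C. P., Doignon, J.-P., Fiorini, S., Glineur, F. and Regenwetter, M. (2018). Extended formulations for order polytopes through network flows. *Journal of Mathematical Psychology*, 87, 1–10.

Doignon, J.-P. and Saito, K. (2022). Adjacencies on random ordering polytopes and flow polytopes. arXiv:2207.06925.

Duckworth, W., Dunne, P. E., Gibbons, A. M. and Zito, M. (2001). Leafy spanning trees in hypercubes. *Applied Mathematics Letters*, 14, 801–804.

Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. *Journal of Mathematical Psychology*, 18, 52–72.

Fiorini, S. (2004). A short proof of a theorem of Falmagne. *Journal of Mathematical Psychology*, 48, 80–82.

Fishburn, P. C. (1998). Stochastic utility. In *Handbook of Utility Theory*, Volume 1. Kluwer.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 27–35.

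Gerbner, D., Methuku, A., Nagy, D. T., Patkós, B. and Vizer, M. (2021). Vertex Turán problems for the oriented hypercube. *Acta Universitatis Sapientiae, Mathematica*, 13.

Maksimenko, A. N. (2004). Combinatorial properties of the polyhedron associated with the shortest path problem. *Computational Mathematics and Mathematical Physics*, 44.

Simon, H.-U. (1983). A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *Foundations of Computation Theory*, Lecture Notes in Computer Science 158, 439–444. Springer.

Turansick, C. (2022). Identification in the random utility model. *Journal of Economic Theory*, 203, 105489.
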